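\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\Pb}{\widetilde P_{\rm e}}

\begin{document}

\title{Information Limits for Joint Alignment over Large Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of $n$ labels in a finite group of order $M$ from noisy measurements of their
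pairwise differences, where each pair is measured with probability $d/n$. The known necessary and
sufficient conditions for general noise differ by constant factors when $M$ is polynomial in $n$, and by
unbounded factors when $M$ is larger. We allow any noise that respects the symmetry of the group and any
$M\le\exp(n^{1-c})$. We show that the degree $d$ needed for exact recovery lies between one and two times
the number of direct observations needed to identify a single label with error probability $o(1/n)$.
Both constants are attained. A finer form of the result gives the threshold with its sharp constant for
the outlier model, for the synchronization of permutations of up to $\sqrt n$ items, and for the Gaussian
model with all frequencies. In the last model the threshold changes form at $M=n$ and again at
$M=n^{3+2\sqrt2}$. The main step is an entropy comparison between pairwise measurements and an equal
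number of direct observations, which needs no regularity of the likelihood ratios.
\end{abstract}

\section{Introduction}

Images, shapes and sensor readings often have to be brought into a common frame using comparisons
between two objects at a time. The unknown attached to each object may be a cyclic shift, a discretized
rotation, or a permutation of feature points \cite{Singer11,PKS13,CGH14,CC18}. The set of possible values
is then large, and for permutations it can far exceed the number of objects. We study the following
model, which is based on those of \cite{CSG16,CC18}.

\begin{definition}[Joint Alignment Model]
Let $G$ be a finite group of order $M\ge2$, and let $W=(W_g)_{g\in G}$ be probability measures on a
standard Borel space. The labels $X_1,\dots,X_n$ are independent and uniform on $G$. Each pair $i<j$ is
measured independently with probability $p$. Given the labels, the measured pairs yield independent
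outcomes $Y_{ij}\sim W_{X_i^{-1}X_j}$. The data $Y$ consist of the measured pairs and their outcomes, and
$d=np$ is called the degree.
\end{definition}

The group $G$, the channel $W$ and the probability $p\in(0,1]$ are known and may depend on $n$. Three
channels have received particular attention.
\begin{itemize}
\item Outlier case \cite{Singer11,CSG16,CC18}: a sample from $W_g$ equals $g$ with probability
$\pi\in(0,1)$, and is otherwise uniform on $G$.
\item Gaussian case: $W_g=\mathcal N(\mu e_g,\mathbf I)$ on $\mathbb R^G$, where $e_g$ is a standard basis
vector. Each candidate difference receives a noisy score. This is the Gaussian synchronization model
with all frequencies \cite{PWBM16}.
\item Permutation case \cite{GZ22,NZ23}: $G=S_m$, and $W_g$ is the law of $\Pi_g+\sigma\Xi$, where $\Pi_g$
is the permutation matrix of $g$ and $\Xi$ has independent standard normal entries.
\end{itemize}

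Multiplying all labels on the left by the same element does not change the law of $Y$. The target of
estimation is therefore $Z=(Z_j)_{j\le n}$, where $Z_j=X_1^{-1}X_j$.

\begin{definition}[Exact Recovery]
An estimator $\widehat Z$ achieves \emph{exact recovery} if $\Prob\{\widehat Z=Z\}\to1$ as $n\to\infty$.
\end{definition}

\begin{definition}[Weak Recovery]
An estimator $\widehat Z$ achieves \emph{weak recovery} (also called almost exact recovery) if
$\E|\{j:\widehat Z_j\ne Z_j\}|=o(n)$.
\end{definition}

We call $d^*$ the \emph{threshold} for a type of recovery if it is possible whenever $\liminf d/d^*>1$
and impossible whenever $\limsup d/d^*<1$. The question of this paper is:
\emph{how many measurements does recovery require when the group grows with $n$?}

We answer it by reduction to a problem with a single unknown label. Two requirements appear. The local
one is that $d$ direct observations identify a label with error probability $o(1/n)$. The global one is
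that $d/2$ direct observations, the share of one vertex in the $nd/2$ measurements, leave little
entropy in a label. We prove that the two together suffice. The local requirement is always necessary.
The global one matches a converse whenever the one-label problem can be solved at the capacity of $W$.

\subsection{Related Work}

The closest work is that of Chen, Suh and Goldsmith \cite{CSG16}, who treat general channels and general
measurement graphs. Let $h$ be the smallest squared Hellinger distance between two of the $W_g$. For the
present model, their sufficient condition for exact recovery is essentially
\begin{equation}\label{eq:CSG}
dh\ge(1+\delta)\log n+2\log M .
\end{equation}
Their converses match this in order when $M$ is at most polynomial in $n$. Their bounds leave open the
constant for polynomial $M$, and even the order for larger $M$. More precise results are known in the
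following cases.
\begin{itemize}
\item For $G=\mathbb Z_2$, the exact recovery threshold was studied in \cite{ABBS14}. Chen and Cand\`es
\cite{CC18} found it for $\mathbb Z_M$ with $M$ fixed, under regularity conditions on the noise, and
attained it efficiently. Their guarantees for growing $M$ have unspecified constants. Fan and Zhao
\cite{FZ24} give sharp thresholds for a different model that combines synchronization with community
detection.
\item For the outlier case, Singer \cite{Singer11} derived a necessary condition from Fano's inequality.
For a fixed group, Perry, Wein, Bandeira and Moitra \cite{PWBM16} bounded the detection threshold in the
outlier and Gaussian cases. For large $M$, their upper bounds agree with the weak recovery thresholds
found below.
\item For permutations, the error exponent $d/(2\sigma^2)$ is obtained in \cite{GZ22,NZ23} when
$d/\sigma^2$ dominates a power of $m$. At the exact recovery threshold this restricts $m$ to be
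polylogarithmic in $n$. Spectral guarantees without sharp constants are given in \cite{Ling22}.
\end{itemize}

Our proofs use several known techniques. The entropy comparison is an interpolation argument in the
tradition of \cite{GT02,Montanari05,AM15}. It reveals a few random labels in order to control posterior
correlations, as in \cite{Montanari08,CKPZ18}. To pass from weak to exact recovery we use successive
withholding followed by voting, in the form given by Hajek, Wu and Xu \cite{HWX17}; see also
\cite{CK01,MNS15}. Their vote is a sum of log likelihood ratios, analyzed under a moment condition. We
instead use a rule on blocks of votes, similar to the resilience criterion of \cite{SCV18}, which works
for every channel. The local converse uses Finner's inequality \cite{Finner92}, and the explicit
thresholds use the classical analysis of orthogonal signaling \cite{Gallager68}.

\paragraph{Notation}
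All logarithms are natural. We write $H(\cdot)$ for entropy, $I(\cdot\,;\cdot)$ for mutual information,
$D(\cdot\|\cdot)$ for Kullback--Leibler divergence, $h_b$ for binary entropy, and $\Phi$ for the standard
normal distribution function. The identity of $G$ is $\id$. The letter $c$ denotes positive constants
that do not depend on $n$. Let $\Hel^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We use the standard facts that $\Hel$
is a metric, that $\Hel^2$ is subadditive over product measures, that $D(P\|Q)\ge2\Hel^2(P,Q)$, and that
total variation distance is at most $\sqrt2\,\Hel$.

\section{Overview of Main Results}

\subsection{The One-Label Problem and Assumptions}

Throughout the paper we assume that $\log M\le\exp(n^{1/3})$. Our only assumption on the channel is that
the noise looks the same for all values of the difference and from both ends of a pair.

\begin{assumption}\label{ass:sym}
There are a measurable action of $G$ and a measurable involution $y\mapsto y^*$ on the outcome space such
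that, if $y\sim W_g$, then $a\cdot y\sim W_{ag}$ for all $a\in G$ and $y^*\sim W_{g^{-1}}$.
\end{assumption}

The three cases above satisfy Assumption~\ref{ass:sym}, and so does additive noise with any symmetric law
on an abelian group. Put $Y_{ji}=Y_{ij}^*$. Given the labels, $X_j\cdot Y_{ji}\sim W_{X_i}$. Thus a
measurement becomes a direct observation of one endpoint once the other endpoint is known. Since the
action and the involution are bijections,
\begin{equation}\label{eq:inv}
\Hel(W_{agb},W_{ag'b})=\Hel(W_g,W_{g'})\qquad\text{for all }a,b,g,g'\in G .
\end{equation}

In the \emph{one-label problem}, a label $\xi$ is uniform on $G$, and we observe $N\sim\Poi(s)$ independent
samples from $W_\xi$. Define
\[
\Pe(s)=\text{the minimum probability of error in estimating }\xi,\qquad
R(s)=H(\xi\mid\text{samples}).
\]
Both are nonincreasing in $s$. The \emph{one-label decoder} is maximum likelihood with ties broken
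uniformly. By symmetry, its error probability is $\Pe(s)$ for each value of $\xi$. Finally, let $I_W$ be
the mutual information between $\xi$ and one sample, and let
\[
h(g)=\Hel^2(W_\id,W_g),\qquad h=\min_{g\ne\id}h(g).
\]

\subsection{Weak Recovery}

\begin{theorem}\label{thm:weak}
Let Assumption~\ref{ass:sym} hold. Weak recovery is possible if, for some fixed $\eta\in(0,1)$,
\begin{equation}\label{eq:weak-suff}
R\big((1-\eta)d/2\big)\to0 .
\end{equation}
Conversely, if weak recovery is possible, then $\Pe((1+\eta)d)\to0$ for every fixed $\eta>0$, and
\begin{equation}\label{eq:weak-nec}
\liminf_{n\to\infty}\frac{d\,I_W}{\log M}\ge2 .
\end{equation}
\end{theorem}

Conditions \eqref{eq:weak-suff} and \eqref{eq:weak-nec} match when $R(s)$ vanishes as soon as $s$ exceeds
$(\log M)/I_W$ by a constant factor. The next corollary gives two examples. In the outlier case we write
\[
\alpha=\pi+\frac{1-\pi}{M},\qquad\beta=\frac{1-\pi}{M}.
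\]

\begin{corollary}[Weak recovery in the outlier and Gaussian cases]\label{cor:weak}
Let $M\to\infty$. In the outlier case with $\pi M=O(1)$, the weak recovery threshold is
$2\log M/(\alpha\log\frac\alpha\beta-\pi)$. In the Gaussian case with $\mu\to0$, it is $4\log M/\mu^2$.
\end{corollary}

\subsection{Exact Recovery}

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:sym} hold. Exact recovery is possible if, for some fixed $\eta\in(0,1)$,
\begin{equation}\label{eq:exact-suff}
R\big((1-\eta)d/2\big)=O(n^{-\eta})\qquad\text{and}\qquad n\,\Pe\big((1-\eta)d\big)\to0 .
\end{equation}
Conversely, if exact recovery is possible, then \eqref{eq:weak-nec} holds and, for every fixed $\eta>0$,
\begin{equation}\label{eq:exact-nec}
n\,\Pe\big((1+\eta)d\big)\to0 .
\end{equation}
\end{theorem}

Call a sequence $s=s_n$ \emph{locally sufficient} if $n\Pe(s)\to0$. Our first corollary determines the
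required degree within a factor of two for every channel, far beyond polynomial alphabets.

\begin{corollary}[General noise]\label{cor:two}
Let Assumption~\ref{ass:sym} hold, let $\log M\le n^{1-c}$ for a constant $c>0$, and fix $\delta>0$.
If exact recovery is possible at degree $d$, then $(1+\delta)d$ is locally sufficient. If $s$ is locally
sufficient, then exact recovery is possible at every degree $d\ge(2+\delta)s$.
\end{corollary}

\begin{proof}
The first claim is \eqref{eq:exact-nec}. For the second, Fano's inequality gives
$R(s)\le h_b(1/n)+n^{-c}$ for large $n$. So \eqref{eq:exact-suff} holds for small $\eta$.
\end{proof}

The next corollary replaces \eqref{eq:CSG} by a condition that cannot be improved in general.

\begin{corollary}[Hellinger condition]\label{cor:hel}
Let Assumption~\ref{ass:sym} hold. Exact recovery is possible if
\[
\liminf_{n\to\infty}\frac{dh}{\max\{\log(nM),\,2\log M\}}>1,
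\]
and impossible if $\limsup dh/\log n<1$. In particular, the threshold is $(\log n)/h$ whenever
$M=n^{o(1)}$. For every sequence of groups and every positive sequence $h\to0$, there is a channel whose
threshold equals $\max\{\log(nM),2\log M\}/h$.
\end{corollary}

\begin{corollary}[Exact recovery in the outlier case]\label{cor:out}
Let $\log M\le n^{o(1)}$, and let $\pi$ depend on $n$ arbitrarily. The exact recovery threshold is
\[
d^*=\inf_{0<\rho\le1}\frac{\log n+\rho\log M}{E(\rho)},\qquad
E(\rho)=\alpha+\rho\beta-(1+\rho)\,\alpha^{\frac1{1+\rho}}\beta^{\frac\rho{1+\rho}} .
\]
\end{corollary}

\begin{corollary}[Exact recovery in the Gaussian case]\label{cor:gauss}
Let $\mu\to0$. The exact recovery threshold is $d^*=2\Gamma/\mu^2$, where
\[
\Gamma=\begin{cases}
2\log(nM), & M\le n,\\[2pt]
\big(\sqrt{\log n}+\sqrt{\log M}\big)^2, & n\le M\le n^{3+2\sqrt2},\\[2pt]
2\log M, & M\ge n^{3+2\sqrt2}.
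\end{cases}
\]
\end{corollary}

\begin{corollary}[Exact recovery in the permutation case]\label{cor:perm}
Let $\sigma\to\infty$ and $2\le m\le\sqrt n$. The exact recovery threshold is $d^*=2\sigma^2\log(nm^2)$.
\end{corollary}

For comparison, in the permutation case \eqref{eq:CSG} asks for a degree of order
$\sigma^2(\log n+m\log m)$.

\begin{remark}
Both constants in Corollary~\ref{cor:two} are optimal. In the first two ranges of
Corollary~\ref{cor:gauss}, the proof shows that $d^*$ is the point at which local sufficiency begins. If
$\log M/\log n\to\infty$, local sufficiency begins at $(2+o(1))\log M/\mu^2$, which is half of $d^*$. In
the whole third range, the weak and exact recovery thresholds coincide.
\end{remark}

\begin{remark}
We do not determine the constant for every channel. When the first condition in \eqref{eq:exact-suff} is
the binding one and is not matched by \eqref{eq:weak-nec}, a gap remains, which under the hypotheses of
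Corollary~\ref{cor:two} is a factor of at most two. We also do not treat the channels of \cite{CSG16}
that violate Assumption~\ref{ass:sym}. Our estimator samples from a posterior distribution, and we make
no claim about its running time.
\end{remark}

Section~\ref{sec:one} collects bounds for the one-label problem. Theorems~\ref{thm:weak} and
\ref{thm:exact} are proved in Sections~\ref{sec:weak} and \ref{sec:exact}. The remaining corollaries are
derived in the appendices. Assumption~\ref{ass:sym} is in force from now on.

\section{On the One-Label Problem}\label{sec:one}

The entropy of a distribution is at least one minus its largest mass. Together with Fano's inequality,
this gives
\begin{equation}\label{eq:fano}
\Pe(s)\le R(s)\le h_b(\Pe(s))+\Pe(s)\log M .
\end{equation}
Let $w_g$ be the density of $W_g$ with respect to $\sum_xW_x$. This reference measure is invariant under
the action and under the involution.

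\begin{lemma}\label{lmm:basic}
Conditionally on the number $N$ of samples, the error probability is at most
$\sum_{g\ne\id}(1-h(g))^N$, and the conditional entropy of $\xi$ is at most twice this sum. Moreover,
\[
\tfrac12e^{-sh-\sqrt{2sh}}\le\Pe(s)\le Me^{-sh},\qquad R(s)\le2Me^{-sh}.
\]
\end{lemma}

\begin{proof}
By symmetry take $\xi=\id$, and let $\Lambda_g$ be the likelihood ratio of $g$ to $\id$. Given $N$, we
have $\E\sqrt{\Lambda_g}=(1-h(g))^N$. An error implies $\sum_{g\ne\id}\sqrt{\Lambda_g}\ge1$. The
conditional entropy is
\[
\E\log\Big(1+\sum_{g\ne\id}\Lambda_g\Big)\le2\,\E\log\Big(1+\sum_{g\ne\id}\sqrt{\Lambda_g}\Big)
\le2\sum_{g\ne\id}\E\sqrt{\Lambda_g}.
\]
Averaging over $N$ proves the upper bounds.

For the lower bound, take $g\neq\id$ with $h(g)=h$. Let $P$ and $Q$ be the laws of the sample when
$\xi=\id$ and when $\xi=g$. Then $2\Pe(s)\ge\int\min(dP,dQ)$. The measure $\sqrt{dP\,dQ}$ is $e^{-sh}$
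times the law of a Poisson process with intensity $s\sqrt{w_\id w_g}$. Let $L$ be the sum of
$\log(w_\id/w_g)$ over the points of this process. By Jensen's inequality,
\[
\int\min(dP,dQ)=e^{-sh}\,\E e^{-|L|/2}\ge e^{-sh-\frac12\sqrt{\E L^2}} .
\]
The map $y\mapsto g\cdot y^*$ exchanges $W_\id$ and $W_g$, so $L$ is symmetric. The inequality
$\log^2x\le(x-1)^2/x$, applied with $x=\sqrt{w_\id/w_g}$, gives
\[
\E L^2=s\int\sqrt{w_\id w_g}\,\log^2\frac{w_\id}{w_g}\le4s\int(\sqrt{w_\id}-\sqrt{w_g})^2=8sh .\qedhere
\]
\end{proof}

Let $\Pb$ be the minimum error probability in the one-label problem when the number of samples is
binomial with parameters $n-1$ and $p$. For fixed $\eta>0$,
\begin{equation}\label{eq:binom}
\Pe\big((1+\eta)d\big)\le\Pb+e^{-\Omega(n)} .
\end{equation}
To see this, shuffle the $\Poi((1+\eta)d)$ samples together with an independent $\Poi((1+\eta)n(1-p))$
number of blanks. The result is a list of $\Poi((1+\eta)n)$ entries, each of which is independently a
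sample with probability $p$. Except with probability $e^{-\Omega(n)}$ the list has at least $n-1$
entries, and we decode from the first $n-1$.

\section{Weak Recovery for General Noise}\label{sec:weak}

\subsection{Comparing Pairwise Measurements with Direct Observations}

The label $X_1$ is uniform and independent of $(Z,Y)$, so $H(Z\mid Y)=H(X\mid Y)-\log M$. The following
nonasymptotic bound is the source of both sufficient conditions.

\begin{theorem}\label{thm:compare}
Let $n\ge2$, $s>0$ and $\theta\in(0,1]$. If $d\ge2(1+2\theta)s$, then
\[
\frac1nH(Z\mid Y)\le\Psi,\qquad\text{where}\quad\Psi=2R(s)+(s+1)e^{-\theta\sqrt n/2}\log M .
\]
\end{theorem}

\begin{proof}
Consider three kinds of observations of $X$. Each observation uses fresh independent uniform indices
$u,v\in\{1,\dots,n\}$, which may coincide, and fresh noise.
\begin{itemize}
\item A \emph{direct sample} consists of $u$ and a draw from $W_{X_u}$.
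\item A \emph{pair sample} consists of $(u,v)$ and a draw from $W_{X_v^{-1}X_u}$.
\item A \emph{pin} consists of $v$ and $X_v$.
\end{itemize}
Let $O$ consist of $\Poi(a)$ direct samples, $\Poi(b)$ pair samples and $k$ pins, and put
$F_k(a,b)=H(X\mid O)$. This is nonincreasing in $a$, $b$ and $k$. Differentiating the Poisson weights
gives
\begin{align*}
-\partial_aF_k&=U_k:=I(X;\text{one more direct sample}\mid O),\\
-\partial_bF_k&=V_k:=I(X;\text{one more pair sample}\mid O).
\end{align*}
Let $(u,v,y)$ be the additional pair sample. Given $v$, the label $X_v$ is a function of $X$. The chain
rule therefore yields
\begin{equation}\label{eq:key}
V_k=I(X;y\mid O,u,v)\ge I(X;y\mid O,u,v,X_v)=I(X;X_v\cdot y\mid O,u,v,X_v)=U_{k+1}.
\end{equation}
The last step holds because $(v,X_v)$ is a pin and $(u,X_v\cdot y)$ is a direct sample.

\emph{Step 1: exchanging direct samples for pair samples.}
Let $\lambda=1+\theta$ and $K=\lceil\sqrt n\rceil$. For $t\in[0,1]$ define
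\[
\phi(t)=\sum_{k=0}^K\lambda^kF_k\big((1-t)ns,\;t\lambda ns\big).
\]
With these weights, \eqref{eq:key} makes the derivative telescope:
\[
\phi'(t)=ns\sum_{k=0}^K\lambda^k(U_k-\lambda V_k)
\le ns\sum_{k=0}^K\big(\lambda^kU_k-\lambda^{k+1}U_{k+1}\big)\le ns\,U_0\le ns\log M .
\]
At $t=0$ the vertices receive independent $\Poi(s)$ numbers of direct samples, so $F_k(ns,0)\le nR(s)$
for all $k$. At $t=1$ we have $F_k\ge F_K$ for $k\le K$. Dividing $\phi(1)\le\phi(0)+ns\log M$ by
$\sum_{k\le K}\lambda^k\ge\lambda^K$ gives
\begin{equation}\label{eq:pinned}
F_K(0,b)\le nR(s)+\lambda^{-K}ns\log M\qquad\text{for all }b\ge\lambda ns .
\end{equation}

\emph{Step 2: removing the pins.}
Now let $O$ consist of $\Poi(b)$ pair samples only, and put $f(b)=H(X\mid O)-\log M$. Each single label is
uniform given $O$, so $f(b)=F_1(0,b)$. Also $f'(b)=-V_0$.

Let $u,v$ be fresh indices and put $\zeta=X_v^{-1}X_u$. For $k\ge1$, the difference
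$F_k(0,b)-F_{k+1}(0,b)$ is the entropy of $X_u$ given $u$, $O$ and $k$ pins. Keeping only one pin shows
that it is at most $H(\zeta\mid O,u,v)$.

To bound this entropy, draw $\Poi(s)$ further samples from $W_\zeta$. They are independent given $\zeta$.
Given $(O,u,v)$, each carries information $V_0$ about $\zeta$, so together they carry at most $sV_0$. The
entropy that remains is at most $R(s)$, because $\zeta$ is uniform if $u\ne v$ and constant if $u=v$.
Hence $H(\zeta\mid O,u,v)\le sV_0+R(s)$.

Summing over $1\le k<K$ and using \eqref{eq:pinned}, we obtain for $b\ge\lambda ns$
\[
f(b)\le A-Ks\,f'(b),\qquad A:=(n+K)R(s)+\lambda^{-K}ns\log M .
\]
Thus $(f(b)-A)e^{b/(Ks)}$ is nonincreasing on this range. Since $f\le n\log M$,
\[
f\big((1+2\theta)ns\big)\le A+e^{-\theta n/K}\,n\log M\le n\Psi .
\]
Here we used $\sqrt n\le K\le\min\{n,2\sqrt n\}$ and $\log\lambda\ge\theta/2$. By monotonicity,
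$f(nd/2)\le n\Psi$.

\emph{Step 3: returning to the original model.}
For $b=nd/2$, the unordered pairs receive independent $\Poi(p)$ numbers of samples. Their orientation is
irrelevant because of the involution, and samples with $u=v$ carry no information.

Fix a pair, and let $\iota$ be the information about $X$ in one sample on it, given the data on all other
pairs. By conditional independence, $\Poi(p)$ samples carry information at most $p\iota$. A single sample
that is present with probability $p$ carries exactly $p\iota$. Replacing the first by the second, one
pair at a time, therefore never increases the conditional entropy of $X$. We conclude that
$H(Z\mid Y)\le f(nd/2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

We first turn the entropy bound into an estimator. Its error is measured in Hellinger distance, which is
the form needed in Section~\ref{sec:exact}.

\begin{lemma}\label{lmm:post}
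Let $\theta\in(0,1/4]$ and $d\ge2(1+4\theta)s$. Let $\widetilde Z$ be drawn from the posterior law of $Z$
given $Y$. Then for every $j$,
\[
\E\,\Hel^2(W_{Z_j},W_{\widetilde Z_j})\le\frac{8\Psi}{\theta d}.
\]
\end{lemma}

\begin{proof}
Let $F(q)$ be the value of $H(Z\mid Y)$ when pairs are measured with probability $q$. Let $\Delta(q)$ be
the information about $Z$ in one sample on a fixed pair, given the data on all other pairs. By symmetry
it is the same for every pair, and $-F'(q)=\binom n2\Delta(q)$. Conditioning on additional data that are
independent of the sample given $Z$ can only reduce this information. In particular, $\Delta$ is
nonincreasing.

Put $q=p(1+2\theta)/(1+4\theta)$, so that $p-q\ge\theta p$ and $nq\ge2(1+2\theta)s$.
Theorem~\ref{thm:compare} gives
\[
\Delta(p)\le\frac{F(q)}{(p-q)\binom n2}\le\frac{4\Psi}{\theta d}.
\]
Let $j\ne1$ and $\overline W=\E[W_{Z_j}\mid Y]$. The information in a fresh sample on the pair $\{1,j\}$,
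given all of $Y$, equals $\E D(W_{Z_j}\|\overline W)$ and is at most $\Delta(p)$. Hence
$\E\Hel^2(W_{Z_j},\overline W)\le\Delta(p)/2$. The same holds for $\widetilde Z_j$, since
$(\widetilde Z,Y)$ and $(Z,Y)$ have the same law. The triangle inequality bounds the expectation in the
lemma by $2\Delta(p)$. The case $j=1$ is trivial.
\end{proof}

\paragraph{Sufficiency}
Apply Lemma~\ref{lmm:post} with $s=(1-\eta)d/2$ and $\theta=\eta/4$. Since $s\le n$ and
$\log M\le\exp(n^{1/3})$, we have $\Psi=2R(s)+e^{-\Omega(\sqrt n)}\to0$. By \eqref{eq:fano} and
Lemma~\ref{lmm:basic}, $R(s)\to0$ forces $dh\to\infty$. Therefore, uniformly in $j$,
\[
\Prob\{\widetilde Z_j\ne Z_j\}\le\frac{8\Psi}{\theta dh}\to0 .
\]

\paragraph{Necessity}
Let $\epsilon=o(1)$ be the average of $\Prob\{\widehat Z_j\ne Z_j\}$ over $j\ge2$. If all labels other than
$X_j$ are revealed, the only informative data are the direct observations $X_i\cdot Y_{ij}$, whose number
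is binomial. Hence $\Pb\le\epsilon$, and \eqref{eq:binom} gives the first claim.

The data on different pairs are independent given $Z$, so $I(Z;Y)\le\binom n2pI_W=(n-1)dI_W/2$. Fano's
inequality, applied to each coordinate, gives
\[
I(Z;Y)\ge(n-1)\big((1-\epsilon)\log M-h_b(\epsilon)\big).
\]
Since $M\ge2$, these two bounds imply \eqref{eq:weak-nec}. \qed

\section{Exact Recovery for General Noise}\label{sec:exact}

\subsection{The Sufficient Condition and Voting by Blocks}

Estimates of the other labels turn the measurements at a vertex into approximate direct observations,
which we call votes. The likelihood ratios may be unbounded, so a single faulty vote can mislead the
one-label decoder. Algorithm~\ref{alg:main} therefore groups the votes into a bounded number of blocks.
It accepts only an answer that survives the deletion of a few blocks.

\begin{algorithm}[ht]
\caption{Posterior sampling followed by voting by blocks}\label{alg:main}
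\begin{algorithmic}[1]
\STATE Input: the data $Y$ and $\eta\in(0,1)$. Put $r=\lceil4/\eta\rceil$, $B=\lceil8r/\eta\rceil$ and
$\widehat Z_1=\id$.
\STATE (Partition) Split $\{2,\dots,n\}$ into $\lceil8/\eta\rceil$ sets whose sizes differ by at most one.
Perform the next three steps for each such set $S$, writing $S^c=\{1,\dots,n\}\setminus S$.
\STATE (Approximate recovery) Draw $(\widetilde Z_j)_{j\in S^c}$ from the posterior given the data on
pairs inside $S^c$. Split $S^c$ into $B$ blocks of size $\lfloor|S^c|/B\rfloor$, discarding the remainder.
\STATE (Votes) For $v\in S$, the vote of $j\in S^c$ is $\widetilde Z_j\cdot Y_{jv}$ if the pair is measured,
and is blank otherwise. For each family $\mathcal A$ of $B-2r$ blocks, draw
$N_{\mathcal A}\sim\Poi((1-\eta)n)$. Let $\varphi_{\mathcal A}(v)$ be the output of the one-label decoder on
the nonblank votes of the first $N_{\mathcal A}$ vertices in $\mathcal A$, or $\id$ if there are fewer
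vertices.
\STATE (Cleanup) Set $\widehat Z_v=g$ if there is a family of $B-r$ blocks all of whose subfamilies
$\mathcal A$ of size $B-2r$ have $\varphi_{\mathcal A}(v)=g$. If there is no such $g$, set
$\widehat Z_v=\id$.
\end{algorithmic}
\end{algorithm}

Two families of $B-r$ blocks share at least $B-2r$ blocks, so the last step is unambiguous.

\begin{proof}[Proof of the sufficiency part of Theorem~\ref{thm:exact}]
The number of sets $S$ is bounded. It is therefore enough to fix $S$ and show that, with probability
tending to one, $\widehat Z_v=Z_v$ for all $v\in S$.

For large $n$ we have $n':=|S^c|\ge(1-\eta/4)n$. The data inside $S^c$ form an instance of the model that
contains vertex $1$. With $s=(1-\eta)d/2$, its degree satisfies $n'p\ge2(1+\eta/2)s$. Define
\[
T=p\sum_{j\in S^c}\Hel^2(W_{Z_j},W_{\widetilde Z_j}).
\]
Lemma~\ref{lmm:post}, applied to this instance with $\theta=\eta/8$, and \eqref{eq:exact-suff} give
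$\E T=O(n^{-\eta})$. So $T\le n^{-\eta/2}$ with probability tending to one. Condition on values of $X$ and
$\widetilde Z$ for which this holds, and fix $v\in S$.

The pairs between $v$ and $S^c$ were not used to form $\widetilde Z$. The votes are therefore
conditionally independent. The vote of $j$ is blank with probability $1-p$, and otherwise has law
$W_{\widetilde Z_jZ_j^{-1}Z_v}$. Define an \emph{ideal} vote in the same way with law $W_{Z_v}$. By
\eqref{eq:inv}, the squared Hellinger distance between the laws of the actual and the ideal vote of $j$
is $p\,\Hel^2(W_{Z_j},W_{\widetilde Z_j})$. The votes in a block are thus within total variation distance
\[
\sqrt{2T}\le\tau:=\sqrt2\,n^{-\eta/4}
\]
of independent ideal votes.

Couple the actual votes with independent ideal votes, optimally within each block and independently
across blocks. Call a block \emph{faulty} if the two versions differ on it. The probability that more than
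$r$ blocks are faulty is at most $2^B\tau^{r+1}=o(1/n)$.

Now compute each $\varphi_{\mathcal A}(v)$ from the ideal votes, with the same auxiliary randomness. A
family of $B-2r$ blocks has at least $(1-\eta/2)n-B$ vertices. So $N_{\mathcal A}$ exceeds its size with
probability $e^{-\Omega(n)}$. Among $\Poi((1-\eta)n)$ ideal votes, the number of nonblank ones is
$\Poi((1-\eta)d)$. The probability that some ideal output differs from $Z_v$ is therefore at most
\[
2^B\Big(\Pe\big((1-\eta)d\big)+e^{-\Omega(n)}\Big)=o(1/n).
\]
Outside these two events there is a family of $B-r$ blocks that are not faulty, and each of its
subfamilies of size $B-2r$ returns $Z_v$. Hence $\widehat Z_v=Z_v$. A union bound over $v\in S$ completes
the proof.
\end{proof}

\subsection{The Necessary Condition}

Errors at different vertices are dependent, but each measurement affects only two of them. We use the
following case of Finner's inequality \cite{Finner92}. Suppose events $A_1,\dots,A_k$ are determined by
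independent random variables, and each variable is used by at most two of the events. Then
$\Prob(\bigcap_iA_i)\le\prod_i\Prob(A_i)^{1/2}$.

\begin{lemma}\label{lmm:finner}
Every estimator satisfies $\Prob\{\widehat Z=Z\}\le(1-\Pb)^{(n-1)/2}$.
\end{lemma}

\begin{proof}
Since $(Z_2,\dots,Z_n)$ is uniform, maximum likelihood is optimal with any rule for ties. Take independent
uniform variables $\omega_{v,g}\in[0,1]$. Among the maximizers $z$ of the likelihood, choose the one with
the largest $\sum_{v\ge2}\omega_{v,z_v}$.

For $v\ge2$, consider the function $g\mapsto\prod_jw_g(Z_j\cdot Y_{jv})$, where the product runs over the
measured pairs at $v$. Let $A_v$ be the event that $Z_v$ maximizes this function and has the largest
$\omega_{v,g}$ among its maximizers. Up to a factor that is almost surely positive, this function is the
likelihood when coordinate $v$ is set to $g$ and the other coordinates have their true values. So
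$\widehat Z=Z$ implies every $A_v$, almost surely.

Condition on $X$. The event $A_v$ is the success of the one-label decoder with a binomial number of
samples, so it has probability $1-\Pb$. It is determined by $(\omega_{v,g})_{g\in G}$ and by the data on
the pairs containing $v$. Finner's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of the necessity part of Theorem~\ref{thm:exact}]
Exact recovery implies weak recovery, and hence \eqref{eq:weak-nec}. By Lemma~\ref{lmm:finner} it also
implies $n\Pb\to0$. Then \eqref{eq:binom} gives \eqref{eq:exact-nec}.
\end{proof}

\appendix

\section{Choosing the Largest of Independent Scores}

The next lemma is the error exponent of orthogonal signaling, in a form that is uniform in all parameters.

\begin{lemma}\label{lmm:scores}
Suppose $M\ge2$ candidates have independent scores, with law $P$ for the true candidate and $Q$ for the
others. The largest score is chosen, with ties broken uniformly. Let either
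\begin{enumerate}
\item[(a)] $P=\Poi(a)$, $Q=\Poi(b)$ with $a>b>0$, and
$\mathcal E(\rho)=a+\rho b-(1+\rho)a^{\frac1{1+\rho}}b^{\frac\rho{1+\rho}}$; or
\item[(b)] $P=\mathcal N(\sqrt{2x},1)$, $Q=\mathcal N(0,1)$ with $x\ge0$, and
$\mathcal E(\rho)=x\rho/(1+\rho)$.
\end{enumerate}
Put $L=\max_{0\le\rho\le1}\{\mathcal E(\rho)-\rho\log M\}$. For an absolute constant $c>0$,
\[
\frac{c\,e^{-L-\sqrt{2L}}}{1+L+\log M}\le\Prob\{\text{error}\}\le e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $S_0$ be the true score and $S_1,\dots,S_{M-1}$ the others. For $\lambda\ge0$ and $\rho\in[0,1]$,
Jensen's inequality gives
\[
\Prob\{\text{error}\}\le\E\Big(\sum_{i\ge1}e^{\lambda(S_i-S_0)}\Big)^\rho
\le M^\rho\big(\E e^{\lambda S_1}\big)^\rho\,\E e^{-\rho\lambda S_0}.
\]
Take $\lambda=\log(a/b)/(1+\rho)$ in case (a) and $\lambda=\sqrt{2x}/(1+\rho)$ in case (b). The right side
becomes $M^\rho e^{-\mathcal E(\rho)}$, which proves the upper bound.

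For the lower bound, let $J_P$ and $J_Q$ be the rate functions of $P$ and $Q$. The rate function of
$\Poi(\nu)$ is $t\log(t/\nu)-t+\nu$, and that of $\mathcal N(\nu,1)$ is $(t-\nu)^2/2$. Let
$t_\rho=a^{1/(1+\rho)}b^{\rho/(1+\rho)}$ in case (a) and $t_\rho=\sqrt{2x}/(1+\rho)$ in case (b). This
point lies between the two means, and substitution shows that
\begin{equation}\label{eq:rates}
J_P(t_\rho)+\rho J_Q(t_\rho)=\mathcal E(\rho).
\end{equation}
Choose $\rho=0$ if $J_Q(t_0)\le\log M$. Otherwise choose $\rho=1$ if $J_Q(t_1)\ge\log M$. In the remaining
case choose $\rho$ with $J_Q(t_\rho)=\log M$. In all three cases, $t=t_\rho$ satisfies
\begin{equation}\label{eq:t}
J_P(t)+\big(J_Q(t)-\log M\big)_+=\mathcal E(\rho)-\rho\log M\le L .
\end{equation}
Let $k=\lfloor t\rfloor$ in case (a) and $k=t$ in case (b). If $S_0\le k$ and some $S_i\ge k$ with
$i\ge1$, an error has conditional probability at least $1/2$. Hence
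\begin{equation}\label{eq:split}
\Prob\{\text{error}\}\ge\tfrac18\,\Prob\{S_0\le k\}\,\min\big\{1,\,M\,\Prob\{S_1\ge k\}\big\}.
\end{equation}

The Poisson limit of the inequalities of Zubkov and Serov \cite{ZS13} states the following. Let
$S\sim\Poi(\nu)$ have rate function $J$, let $k\ge0$ be an integer, and put
$z=\operatorname{sgn}(k-\nu)\sqrt{2J(k)}$. Then $\Prob\{S\le k\}\ge\Phi(z)$ and
$\Prob\{S\ge k\}\ge\Phi(-z)$. For a Gaussian variable these are equalities. In both cases, therefore,
\[
\Prob\{S_0\le k\}\ge\Phi\big(-\sqrt{2J_P(k)}\big),\qquad
\Prob\{S_1\ge k\}\ge\Phi\big(-\sqrt{2J_Q(t)}\big).
\]
In case (a) we must account for rounding. With $y=\log(a/t)\ge0$, we have
$J_P(t)=t(e^y-1-y)\ge ty^2/2$. Since $t-k\le\min\{1,t\}\le\sqrt t$,
\[
J_P(k)=J_P(t)+k\log(k/t)+(t-k)+(t-k)y\le J_P(t)+1+\sqrt{2J_P(t)} .
\]
The lower bound now follows from \eqref{eq:t}, \eqref{eq:split} and
$\Phi(-\sqrt{2J})\ge c\,e^{-J}/\sqrt{1+J}$.
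\end{proof}

In the outlier case, the numbers of samples equal to the different group elements are independent scores.
Case (a) applies with $a=s\alpha$, $b=s\beta$ and $\mathcal E(\rho)=sE(\rho)$. In the Gaussian case, given
$N$, case (b) applies with $x=N\mu^2/2$.

\section{Proofs of the Corollaries}

Below, $\delta>0$ is a small constant. To prove that exact recovery is possible, it is enough to show
that $s=(1-\delta)d$ satisfies $n\Pe(s)\to0$ and $R(s/2)=O(n^{-c})$. By monotonicity,
\eqref{eq:exact-suff} then holds for small $\eta$. To prove impossibility, it is enough to show, along a
subsequence, that \eqref{eq:weak-nec} fails or that $n\Pe((1-\delta)d^*)\to\infty$ for every small
$\delta$. We also use the bound
\begin{equation}\label{eq:poi}
\Prob\{|\Poi(s)-s|>\epsilon s\}\le2e^{-\epsilon^2s/3},\qquad0<\epsilon<1 .
\end{equation}
The event in \eqref{eq:poi} contributes at most its probability to $\Pe(s)$, and at most $\log M$ times
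its probability to $R(s)$.

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
In the outlier case put $y=\log(\alpha/\beta)$, which is bounded, and
$J=\alpha y-\pi=\beta\int_0^yte^t\,dt$. Direct calculation gives $I_W=\alpha y+\log(1-\pi)\le J$, so
\eqref{eq:weak-nec} proves the converse. By \eqref{eq:rates},
\[
E(\rho)\ge\rho\beta\int_0^{y/(1+\rho)}te^t\,dt\ge\rho(1+\rho)^{-2}e^{-\rho y}J .
\]
If $s\ge(1+\delta)(\log M)/J$, then a small constant $\rho$ in Lemma~\ref{lmm:scores} gives
$\Pe(s)\le M^{-c}$. So $R(s)\to0$ by \eqref{eq:fano}, and Theorem~\ref{thm:weak} applies.

In the Gaussian case, $I_W\le D(W_\id\|\mathcal N(0,\mathbf I))=\mu^2/2$ proves the converse. If
$s\mu^2/2\ge(1+2\delta)\log M$, then $s/\log M\to\infty$. By \eqref{eq:poi},
$N\mu^2/2\ge(1+\delta)\log M$ except with probability $M^{-\omega(1)}$. A small constant $\rho$ again gives
$\Pe(s)\le M^{-c}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hel}]
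Put $\ell=\max\{\log(nM),2\log M\}$. If $sh\ge(1+\delta)\ell$, Lemma~\ref{lmm:basic} gives
$\Pe(s)\le n^{-1-\delta}$ and $R(s/2)\le2n^{-\delta/2}$. If $sh\le(1-\delta)\log n$, it gives
$n\Pe(s)\to\infty$.

For the last claim, let a sample from $W_g$ be a random subset of $G\setminus\{g\}$ that contains each
element independently with probability $h$. Assumption~\ref{ass:sym} holds, with left translation and
inversion of sets, and $h(g)=h$ for all $g\ne\id$. Comparison with a random subset of all of $G$ gives
$I_W\le-\log(1-h)=(1+o(1))h$. So \eqref{eq:weak-nec} requires $dh\ge(2-o(1))\log M$.

Given $N$, each wrong label avoids all samples independently with probability $(1-h)^N$. The posterior is
uniform on the labels that avoid all samples. The error probability is therefore at least
$\frac18\min\{1,M(1-h)^N\}$. By \eqref{eq:poi}, $n\Pe(s)\to\infty$ for $s=(1-\delta)\log(nM)/h$.
\end{proof}

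\begin{proof}[Proof of Corollary~\ref{cor:out}]
If $s=(1-\delta)d^*$, then $L\le(1-\delta)\log n$ in Lemma~\ref{lmm:scores}. Hence
$\Pe(s)\ge n^{-1+\delta-o(1)}$, which proves the converse.

Now let $(1+2\delta)d^*\le s\le n$. Choose $\rho\in(0,1]$ with $sE(\rho)\ge(1+\delta)(\log n+\rho\log M)$.
Then $\Pe(s)\le n^{-1-\delta}$. By \eqref{eq:fano} and $\log M\le n^{o(1)}$, it remains to show that
$\Pe(s/2)\le n^{-c}$. If $M\le n$, this follows from
\[
\tfrac s2E(\rho)-\rho\log M\ge\tfrac\delta2\log n .
\]
Suppose $M>n$. Since $E(\rho)\le\alpha$, we have $s\alpha\ge\log n$. As $s\le n$ and $\beta\le1/M$, it
follows that $\alpha/\beta\ge(M/n)\log n$. Take $\rho'=\log n/(4\log M)$. Treating $M\le n^2$ and $M>n^2$
separately shows that $(\alpha/\beta)^{\rho'}\to\infty$. Thus
\[
E(\rho')\ge\alpha\big(1-2(\beta/\alpha)^{\rho'/2}\big)=(1-o(1))\alpha,
\]
and so $\frac s2E(\rho')-\rho'\log M\ge(\frac14-o(1))\log n$.
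\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $\Gamma_0=\min_{0<\rho\le1}(1+1/\rho)(\log n+\rho\log M)$. This equals $2\log(nM)$ for $M\le n$, and
$(\sqrt{\log n}+\sqrt{\log M})^2$ for $M\ge n$. Hence $\Gamma=\max\{\Gamma_0,2\log M\}\ge\log(nM)$. Since
$\mu\to0$, the probability in \eqref{eq:poi} is $(nM)^{-\omega(1)}$ whenever $s=\Omega(d^*)$. We may
therefore argue with a fixed value of $x=N\mu^2/2$ in Lemma~\ref{lmm:scores}.

If $x\ge(1+\delta)\Gamma_0$, the error probability is at most $n^{-1-\delta}$. If
$x\ge(1+\delta)\Gamma/2$, take $\rho=\delta/2$ and use $\log M\le\Gamma/2$. The error probability is then
at most $(nM)^{-c}$, so the conditional entropy is $O(n^{-c/2})$ by Fano's inequality. This proves
sufficiency.

For the converse, pass to a subsequence on which $\Gamma=2\log M$ or $\Gamma=\Gamma_0$. In the first case
\eqref{eq:weak-nec} fails, because $I_W\le\mu^2/2$. In the second case $M\le n^6$, and
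$x\le(1-\delta)\Gamma_0$ gives $L\le(1-\delta)\log n$. The error probability is then at least
$n^{-1+\delta-o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perm}]
Since $\sigma\to\infty$, the probability in \eqref{eq:poi} is $n^{-\omega(1)}$ whenever $s=\Omega(d^*)$.
Also $\log M\le n$. We may therefore argue with a fixed value of $t=\sqrt N/\sigma$.

At most $m^k$ permutations move exactly $k$ points, and each has $(1-h(g))^N=e^{-kt^2/4}$. If
$me^{-t^2/4}\le1/2$, Lemma~\ref{lmm:basic} bounds both the error probability and the conditional entropy
by
\[
2\sum_{k\ge2}\big(me^{-t^2/4}\big)^k\le4m^2e^{-t^2/2}.
\]
For $t^2\ge2(1+\delta)\log(nm^2)$ this is $O(n^{-1-\delta})$. For $t^2\ge(1+\delta)\log(nm^2)$ it is
$O(n^{-\delta/2})$, because $m\le\sqrt n$. This proves sufficiency.

For the converse, let $t^2=2(1-\delta)\log(nm^2)$ with $\delta\le1/2$, so that $m\le e^{t^2/4}$. Take
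$\xi=\id$, and let $\Xi$ be the sum of the $N$ noise matrices divided by $\sqrt N$. The transposition
$(a\,b)$ has larger likelihood than $\id$ exactly when
\[
\gamma_{ab}:=\tfrac12(\Xi_{ab}+\Xi_{ba}-\Xi_{aa}-\Xi_{bb})>t .
\]
The $\gamma_{ab}$ are standard normal. They are independent for disjoint pairs, and have correlation
$1/4$ for pairs that share one index. In the latter case both exceed $t$ with probability at most
$e^{-4t^2/5}$, by the tail bound for their sum.

Let $Q$ be the number of pairs with $\gamma_{ab}>t$. Since $2me^{-4t^2/5}=o(\Phi(-t))$, we have
$\E Q^2\le2\E Q+(\E Q)^2$ for large $n$. By the Cauchy--Schwarz inequality, the error probability is at
least
\[
\Prob\{Q\ge1\}\ge\tfrac13\min\Big\{1,\tbinom m2\Phi(-t)\Big\}\ge n^{-1+\delta-o(1)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABBS14} E.~Abbe, A.~S.~Bandeira, A.~Bracher, and A.~Singer. Decoding binary node labels from
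censored edge measurements: Phase transition and efficient recovery. \emph{IEEE Trans. Netw. Sci. Eng.},
1(1), 2014.

\bibitem{AM15} E.~Abbe and A.~Montanari. Conditional random fields, planted constraint satisfaction, and
entropy concentration. \emph{Theory of Computing}, 11, 2015.

\bibitem{CC18} Y.~Chen and E.~J.~Cand\`es. The projected power method: An efficient algorithm for joint
alignment from pairwise differences. \emph{Comm. Pure Appl. Math.}, 71(8), 2018.

\bibitem{CGH14} Y.~Chen, L.~Guibas, and Q.~Huang. Near-optimal joint object matching via convex
relaxation. In \emph{ICML}, 2014.

\bibitem{CSG16} Y.~Chen, C.~Suh, and A.~J.~Goldsmith. Information recovery from pairwise measurements.
\emph{IEEE Trans. Inf. Theory}, 62(10), 2016.

\bibitem{CKPZ18} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins, and L.~Zdeborov\'a. Information-theoretic
thresholds from the cavity method. \emph{Adv. Math.}, 333, 2018.

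\bibitem{CK01} A.~Condon and R.~M.~Karp. Algorithms for graph partitioning on the planted partition model.
\emph{Random Structures \& Algorithms}, 18(2), 2001.

\bibitem{FZ24} Y.~Fan and Z.~Zhao. Information limits of joint community detection and finite group
synchronization. arXiv:2412.16387, 2024.

\bibitem{Finner92} H.~Finner. A generalization of H\"older's inequality and some probability inequalities.
\emph{Ann. Probab.}, 20(4), 1992.

\bibitem{Gallager68} R.~G.~Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{GZ22} C.~Gao and A.~Y.~Zhang. Iterative algorithm for discrete structure recovery.
\emph{Ann. Statist.}, 50(2), 2022.

\bibitem{GT02} F.~Guerra and F.~L.~Toninelli. The thermodynamic limit in mean field spin glass models.
\emph{Comm. Math. Phys.}, 230, 2002.

\bibitem{HWX17} B.~Hajek, Y.~Wu, and J.~Xu. Information limits for recovering a hidden community.
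\emph{IEEE Trans. Inf. Theory}, 63(8), 2017.

\bibitem{Ling22} S.~Ling. Near-optimal performance bounds for orthogonal and permutation group
synchronization via spectral methods. \emph{Appl. Comput. Harmon. Anal.}, 60, 2022.

\bibitem{Montanari05} A.~Montanari. Tight bounds for LDPC and LDGM codes under MAP decoding.
\emph{IEEE Trans. Inf. Theory}, 51(9), 2005.

\bibitem{Montanari08} A.~Montanari. Estimating random variables from random sparse observations.
\emph{European Trans. Telecommun.}, 19(4), 2008.

\bibitem{MNS15} E.~Mossel, J.~Neeman, and A.~Sly. Consistency thresholds for the planted bisection model.
In \emph{STOC}, 2015.

\bibitem{NZ23} D.~Nguyen and A.~Y.~Zhang. A novel and optimal spectral method for permutation
synchronization. arXiv preprint, 2023.

\bibitem{PKS13} D.~Pachauri, R.~Kondor, and V.~Singh. Solving the multi-way matching problem by
permutation synchronization. In \emph{NeurIPS}, 2013.

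\bibitem{PWBM16} A.~Perry, A.~S.~Wein, A.~S.~Bandeira, and A.~Moitra. Optimality and sub-optimality of PCA
for spiked random matrices and synchronization. arXiv:1609.05573, 2016.

\bibitem{Singer11} A.~Singer. Angular synchronization by eigenvectors and semidefinite programming.
\emph{Appl. Comput. Harmon. Anal.}, 30(1), 2011.

\bibitem{SCV18} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the
presence of arbitrary outliers. In \emph{ITCS}, 2018.

\bibitem{ZS13} A.~M.~Zubkov and A.~A.~Serov. A complete proof of universal inequalities for the
distribution function of the binomial law. \emph{Theory Probab. Appl.}, 57(3), 2013.

\end{thebibliography}

\end{document}
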